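# A CONVERSE FOR SCENARIO MIN-MAX OPTIMIZATION: WHICH DECISIONS HAVE DISTRIBUTION-FREE RISKS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a decision in $\mathbb R^d$ minimizes the largest of $N$ sampled convex costs. Carè, Garatti, and Campi proved that, in nondegenerate problems, the risks of its empirical costs from the $(d+1)$th on have a joint law that does not depend on the sampling distribution. We prove that this property characterizes min-max optimization. We consider all deterministic, permutation-invariant decision rules with values in a compact convex set with interior. The costs are assumed to have no concentrated mass and to form a sufficiently rich family, such as all affine costs or all squared regression residuals. First, for $s<N$, the risks from rank $s$ on are distribution-free if and only if the rule is supported by its $s$ worst scenarios. For nondegenerate rules, the two risks of ranks $s$ and $s+1$ already force this structure. Second, suppose also that no other decision lowers all the sampled costs. Then $s\ge d+1$, and the decision minimizes a weighted average of the scenarios whose cost is at least the $(s-d)$th largest. For $s=d+1$, the rule must be min-max. Finally, under a general position condition, we determine which empirical convex risk measures give distribution-free risks from rank $s$ on.

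**Key words.** scenario approach, min-max optimization, distribution-free inference, sample compression, risk measures

**AMS subject classifications.** 90C15, 90C25, 62G15

## 1. Introduction

A decision $x$ has to be chosen in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Its cost $f(x,\delta)$ is convex and continuous in $x$, and measurable in a random element $\delta\in\Delta$ with unknown distribution $\mathbb P$. The data are $N$ independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ drawn from $\mathbb P$. One way to use them is to solve

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}).\tag{1}$$

One may also minimize the average cost, a quantile, or a tail average, or follow a procedure that has no objective function. The next definition covers all of these.

**Definition 1** (rule, empirical costs, risks). A *decision rule* is a measurable map $x^*:\Delta^N\to\mathcal X$ that is invariant under permutations of the scenarios. Its *empirical costs* $c_1^*\ge\dots\ge c_N^*$ are the sorted values $f(x^*,\delta^{(i)})$. The *risk* of $c_k^*$ is
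$$R_k=\mathbb P\{\delta: f(x^*,\delta)>c_k^*\}.$$

The risks are random variables, since they depend on the sample. Together they describe the out-of-sample distribution of the cost. We fix a reference probability $\mu$ on $\Delta$ and let $\mathbb P$ range over the class $\mathcal P$ of all probabilities that have a density with respect to $\mu$.

**Definition 2** (distribution-free). A vector of risks is *distribution-free* if its law is the same for all $\mathbb P\in\mathcal P$. A rule is *distribution-free from rank $s$* if $(R_s,\dots,R_N)$ is distribution-free.

Extending the exact Beta law of [4], Carè, Garatti, and Campi [7] showed that the solution of (1) is distribution-free from rank $d+1$, under uniqueness and nondegeneracy conditions. The law of $(R_{d+1},\dots,R_N)$ is ordered Dirichlet. It is the law of $(U_{(d+1)},\dots,U_{(N)})$, where $U_{(1)}\le\dots\le U_{(N)}$ are uniform order statistics. From rank $d+1$ on, the design sample is therefore as informative as an independent validation sample.

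Take regression as an example, with $\delta=(\varphi,y)$ and $f(x,\delta)=(y-\varphi^\top x)^2$. Problem (1) gives the Chebyshev fit, whose residuals yield prediction layers with coverages of known law. This fit is sensitive to extreme observations, and one would like the same theorem for another estimator. Does such an estimator exist? Can any reasonable estimator start before rank $d+1$?

The scenario literature gives many sufficient conditions for distribution-free guarantees. Exact Beta laws are known for the empirical conditional value at risk (CVaR) [14], and for projective rules with a boundary of fixed size [2]. Bounds are known under stability or consistency conditions [1, 3, 5], which are related to violator spaces [10]. Bands for the cost distribution of consistent rules are constructed in [6]. For least squares, [8] obtains guarantees after modifying the empirical costs. These works start from the structure of a rule and deduce a probabilistic statement.

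In the opposite direction, Robbins [15] characterized order statistics as the distribution-free tolerance limits on the line, under regularity conditions. In higher dimensions there are many distribution-free constructions [16], and Fraser and Guttman [9] gave an analytic condition for a tolerance region to be distribution-free. These results do not identify the decision rules behind such regions.

This paper identifies them. We show that exact distribution-freeness, at one fixed sample size, forces a rule to be determined by its worst scenarios. No continuity, consistency, or optimization structure is assumed. We then add the weak requirement that no other decision be better on every scenario. Under this requirement, the ranks being optimized and the ranks being exactly certified must be $d$ apart. Consequently, no such rule improves on the rank $d+1$ of [7], and only min-max attains it. The results require the cost family to be rich in the sense of Assumption 2 below. They concern exact laws and do not exclude conservative bounds for other rules.

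**1.1. Structure of the paper.** The theorems are stated in section 2 and discussed in section 3. Section 4 illustrates them in regression. Section 5 contains the proofs.

## 2. Rules with distribution-free risks: Theoretical results

Assumptions 1 and 2 hold throughout. "Almost every" refers to products of $\mu$, so that an almost sure statement holds under every $\mathbb P\in\mathcal P$.

*Assumption 1* (no concentrated mass). For all $x\in\mathcal X$ and $c\in\mathbb R$, $\mu\{\delta:f(x,\delta)=c\}=0$.

Call a function $g$ *attainable* if $\mu\{\delta:\sup_{x\in\mathcal X}|f(x,\delta)-g(x)|<\eta\}>0$ for every $\eta>0$.

*Assumption 2* (richness). One of the following holds:

- (a) every affine function is attainable;
- (b) $f\ge0$ and, for some $p\ge1$, the function $|A|^p$ is attainable for every affine function $A$.

Let $\mu$ have an everywhere positive Lebesgue density. Both assumptions then hold for the affine costs $y-\varphi^\top x$ and for the regression costs $|y-\varphi^\top x|^p$, with $(\varphi,y)\in\mathbb R^{d+1}$. They also hold for the costs $\|Fx-y\|^2$ with $\delta=(F,y)$.

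**Definition 3** (nondegenerate rule). A rule is *nondegenerate from rank $s$* if $c_s^*>c_{s+1}^*>\dots>c_N^*$ almost surely.

We shall apply a rule to different parts of one list $V$ of scenarios. Members of a list are distinguished by their indexes. For a sublist $T$ with $N$ members, $x_T$ is its decision and $c_k(T)$ is its $k$th empirical cost.

**Definition 4** (support by the worst scenarios). A rule is *supported by its $s$ worst scenarios* if, for every $M\ge N$ and almost every list $V$ of $M$ scenarios, there are a point $x_V\in\mathcal X$ and a sublist $B$ of $s$ scenarios, called the *support list*, such that:

- (S1) at $x_V$, every member of $B$ costs more than every member of $V\setminus B$;
- (S2) every $N$-sublist $T\supseteq B$ has $x_T=x_V$;
- (S3) for every other $N$-sublist $T$, some member of $V\setminus T$ costs more than $c_s(T)$ at $x_T$.

In particular, the scenarios below rank $s$ can be exchanged for any others below that rank without moving the decision.

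**Theorem 1.** *Let $1\le s\le N-1$. For any decision rule, the following are equivalent.*

1. *The rule is distribution-free from rank $s$.*
2. *The rule is nondegenerate from rank $s$, and the pair $(R_s,R_{s+1})$ is distribution-free.*
3. *The rule is supported by its $s$ worst scenarios.*

*When they hold, $(R_s,\dots,R_N)$ has the law of $(U_{(s)},\dots,U_{(N)})$.*

*Proof.* See section 5.2. ∎

The implication from 3 to 1 is the argument of [7]. The substance of Theorem 1 is the implication from 2 to 3.

A constant decision satisfies these conditions with $s=1$. To say more, we must require that the rule make some attempt to reduce costs. Say that $z\in\mathcal X$ *improves* a list at $x$ if $f(z,w)<f(x,w)$ for every member $w$ of the list.

**Definition 5** (efficient rule). A rule is *efficient* if, almost surely, no $z\in\mathcal X$ improves the whole sample at $x^*$.

This is weak Pareto optimality. Minimizers of the mean, the median, a trimmed mean, or any empirical quantile are all efficient. The next theorem is our main result.

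**Theorem 2.** *Suppose that an efficient rule is distribution-free from rank $s\le N-1$. Then $s\ge d+1$ and, almost surely, no point of $\mathcal X$ improves at $x^*$ the sublist*

$$G=\{\delta^{(i)}:\ f(x^*,\delta^{(i)})\ge c^*_{s-d}\}.\tag{2}$$

*Proof.* See section 5.3. ∎

By the theorem of the alternative for convex inequalities [13, Theorem 21.1], the last statement means that $x^*$ minimizes over $\mathcal X$ a convex combination of the costs in $G$.

**Corollary 1** (uniqueness of min-max). *Let $N\ge d+2$, and let a rule be efficient. Suppose that it is distribution-free from rank $d+1$, or that it is nondegenerate from rank $d+1$ and $(R_{d+1},R_{d+2})$ is distribution-free. Then $x^*$ solves* (1) *almost surely.*

*Proof.* By Theorem 1, Theorem 2 applies with $s=d+1$. Here $G$ consists of the scenarios with cost $c_1^*$. A point with a smaller maximum cost would improve $G$. ∎

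We next show that the distance $d$ in (2) is sharp for every $s$ between $d+1$ and $N-1$. An *empirical convex risk measure* is a symmetric, convex, coordinatewise nondecreasing function $\rho:\mathbb R^N\to\mathbb R$ such that $\rho(y+t\mathbf 1)=\rho(y)+t$. Its *depth* is the least $m$ for which $\rho(y)$ depends only on the $m$ largest entries of $y$. The maximum has depth $1$. The average of the $m$ largest entries, or empirical CVaR, has depth $m$. The mean and the entropic risk measure have depth $N$.

*Assumption 3* (general position; used only in Theorem 3). For almost every list of $d+2$ scenarios, there is no $x\in\mathcal X$ at which all their costs coincide.

This holds for the affine and regression costs above. Up to a choice of signs, coincidence requires $d+1$ generic affine equations in $d$ unknowns.

**Theorem 3.** *Let Assumption 3 hold, let $\rho$ have depth $m$, and let $x^*$ be the least-norm minimizer over $\mathcal X$ of*
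$$\rho\big(f(x,\delta^{(1)}),\dots,f(x,\delta^{(N)})\big).$$
*For $s\le N-1$, this rule is distribution-free from rank $s$ if and only if $s\ge m+d$.*

*Proof.* See section 5.4. ∎

The sufficiency part extends the results of [7, 14] for the maximum and for CVaR. The necessity part follows from Theorem 2.

## 3. Consequences of the results and discussion

**3.1. General-purpose methods.** A particular application need not satisfy Assumption 2. The theorems still restrict any method that is meant to be distribution-free for all convex problems without concentrated mass.

To see this, take any convex cost $f$ and any distribution $\mathbb P_0$ for which Assumption 1 holds. Enlarge $\Delta$ by adjoining the affine costs, and let $\mu$ be a mixture of $\mathbb P_0$ and a Gaussian distribution on their coefficients. Assumption 2(a) now holds. If $N\ge d+2$ and the method is efficient and distribution-free from rank $d+1$ in this model, it solves (1) almost surely on samples from $\mathbb P_0$.

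Nor can the conclusion be avoided by asking for exactness only near a nominal distribution. Every mixed moment of the risks under $(1-t)\mathbb P_0+t\mathbb Q$ is a polynomial in $t$. If it is constant for small $t$, it is constant on $[0,1]$.

**3.2. Optimized ranks and certified ranks.** Theorem 2 describes a trade-off. To certify ranks $s,\dots,N$ exactly, an efficient rule must be optimal for a weighting of ranks $1,\dots,s-d$ and of the scenarios tied with them. Theorem 3 shows that all these ranks can be used. Thus, among all efficient rules, empirical CVaR with $m=s-d$ reaches as far into the sample as exactness allows.

**3.3. Role of the assumptions.** Some richness is needed in Theorem 1. Take the costs $y-\varphi^\top x$ with $\|\varphi\|\le1$. Fix an interior point $\bar x$ of $\mathcal X$ and a short vector $e\ne0$ with $\|e\|\le1/2$. Define $x^*$ by the fixed point equation
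$$x=\bar x+e\tanh\big(\min_i f(x,\delta^{(i)})\big).$$
The right-hand side is a contraction, and it remains one when the minimum is replaced by any order statistic of a longer list. Hence, in almost every list, exactly one $N$-sublist occupies any prescribed set of ranks at its own decision. By formula (3) below, all the risks are distribution-free. Yet the decision depends on the least costly scenario.

Nondegeneracy is needed in condition 2. With affine costs and $N\ge d+2$, maximize the smallest cost. Theorem 3 applied to $-f$ shows that $(R_1,\dots,R_{N-d})$ is distribution-free. However, $c^*_{N-1}=c^*_N$ with positive probability, so condition 1 fails.

## 4. An example

Consider scalar regression with $\mathcal X=[-20,20]$ and $N=3$. By Lemma 2 below, distribution-freeness from rank $2$ has a consequence that can be checked by hand. Given four observations, leave each out in turn and fit the other three. Almost always, exactly one omitted observation must cost less than $c_3^*$, and exactly one must cost between $c_3^*$ and $c_2^*$.

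Take $\varphi=1$ and $y=0,1,9,12$.

| Omitted $y$ | Min-max fit | Cost of omitted point | Least squares fit | Cost of omitted point |
|---|---|---|---|---|
| $0$ | $13/2$ | above $c_2^*$ | $22/3$ | above $c_2^*$ |
| $1$ | $6$ | between $c_3^*$ and $c_2^*$ | $7$ | above $c_2^*$ |
| $9$ | $6$ | below $c_3^*$ | $13/3$ | above $c_2^*$ |
| $12$ | $9/2$ | above $c_2^*$ | $10/3$ | above $c_2^*$ |

Min-max passes the test and least squares fails it. The failure persists under small changes in the data. Corollary 1 implies that every efficient estimator that is not almost surely min-max fails a counting test of this kind, possibly on a longer list.

For a larger instance, let $d=10$ and $N=3000$. No efficient regression estimator is distribution-free from rank $10$, and only the Chebyshev fit is distribution-free from rank $11$. The estimator that minimizes the average of the $150$ largest squared residuals is distribution-free from rank $160$, and not from rank $159$.

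## 5. Proofs

### 5.1. Preliminaries

Under Assumption 2(a), put $\ell(t)=t$ and $\underline c=-\infty$. Under Assumption 2(b), put $\ell(t)=|t|^p$ and $\underline c=0$. In both cases, $\ell\circ A$ is attainable for every affine $A$, and $\ell$ is an increasing bijection of $(\underline c,\infty)$ onto itself. An affine function can take arbitrary values at two distinct points. This gives the following fact.

*Crossing property.* If $x\ne x'$ and $I,I'\subset(\underline c,\infty)$ are nonempty open intervals, then the scenarios with $f(x,\delta)\in I$ and $f(x',\delta)\in I'$ have positive measure.

*Regular lists.* We use countably many almost sure statements about finite lists. Call a list *regular* if all its sublists satisfy those assumed or established so far, and the same is true for almost every extension of the list of each finite length. By Fubini's theorem, almost every list is regular, and almost every extension of a regular list is regular. Sublists of regular lists are regular. Whenever we append scenarios from a set of positive measure, we can and do keep the list regular.

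One such statement follows from Assumption 1. If $T\subset V$ and $w\in V\setminus T$, then the cost of $w$ at $x_T$ exceeds $\underline c$ and differs from the cost of every other member of $V$.

**Lemma 1.** *A distribution-free subvector of $(R_1,\dots,R_N)$ has the law of the corresponding subvector of $(U_{(1)},\dots,U_{(N)})$.*

*Proof.* Positive constants are attainable, so the sets
$$E_j=\{\delta:\sup_x|f(x,\delta)-j|<1/2\},\qquad j=1,\dots,L,$$
have positive measure. Let $\mathbb P$ be the equal mixture of the measures $\mu(\cdot\mid E_j)$. If $J_k$ is the $k$th largest class index in the sample, then, whatever the decision,
$$(L-J_k)/L\le R_k\le(L-J_k+1)/L.$$
The class indexes are independent and uniform on $\{1,\dots,L\}$. Let $L\to\infty$. ∎

We use the link between moments and counting from [7]; see also [9]. Cut the real line at some of the empirical costs, and let $D_j$ be the probability that $f(x^*,\delta)$ falls in the $j$th resulting interval. Given integers $n_j\ge0$, put $M=N+\sum_j n_j$. Let $H(V)$ count the $N$-sublists $T$ of an $M$-list $V$ such that, at $x_T$, exactly $n_j$ members of $V\setminus T$ fall in the $j$th interval for every $j$. Independence and symmetry give

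$$\mathbb E[H(V)]=\frac{M!}{N!\prod_j n_j!}\ \mathbb E\Big[\prod_j D_j^{n_j}\Big].\tag{3}$$

For $2\le r\le N$ and $n\ge0$, call an $N$-sublist $T$ an *$(r,n)$-selection* of $V$ if, at $x_T$, no member of $V\setminus T$ costs more than $c_{r-1}(T)$ and exactly $n$ cost more than $c_r(T)$. Let $H_{r,n}(V)$ be the number of these selections. We set $\binom ab=0$ for $a<b$, and consider the property

$$H_{r,n}(V)=\binom{|V|-r-n}{N-r}\quad\text{for all $n\ge0$ and almost every $V$ of each length.}\tag{$C_r$}$$

**Lemma 2.** *The pair $(R_{r-1},R_r)$ is distribution-free if and only if $(C_r)$ holds. In that case, $c^*_{r-1}>c^*_r>\underline c$ almost surely.*

*Proof.* Both sides of $(C_r)$ vanish when $|V|<N+n$. For $M=N+n+n'$ with $n'\ge 0$, uniform order statistics satisfy
$$\mathbb E\big[(U_{(r)}-U_{(r-1)})^n(1-U_{(r)})^{n'}\big]=\frac{N!\,n!\,(N-r+n')!}{M!\,(N-r)!}.$$
Moments determine a law with bounded support. By Lemma 1 and (3), the pair is therefore distribution-free if and only if the identities in $(C_r)$ hold in expectation under every $\mathbb P\in\mathcal P$.

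It remains to remove the expectation, which we do by the classical completeness argument [11]. Let $\psi$ be a bounded symmetric function on $\Delta^M$ with zero mean under every $\mathbb P^M$. Take $\mathbb P$ proportional to $\sum_i t_i\,\mu|_{E_i}$, where $t_i>0$ and $E_1,\dots,E_M$ are any sets of positive measure. We obtain a polynomial in $t$ that vanishes identically. Its coefficient of $t_1\cdots t_M$ is $M!\int_{E_1\times\dots\times E_M}\psi\,d\mu^M$. Thus $\psi$ integrates to zero over all rectangles, and it vanishes almost everywhere.

Finally, under $\mathbb P=\mu$ we have $R_{r-1}<R_r<1$ almost surely. With Assumption 1, this gives the last statement. ∎

### 5.2. Proof of Theorem 1

Condition 1 implies condition 2 by Lemma 1, because distinct risks require distinct empirical costs. Lemma 1 also identifies the law.

Assume condition 3, and let $V$ be regular with $|V|>N$. Each member of $V\setminus B$ is omitted from some $N$-sublist containing $B$. Hence the members of $V\setminus B$ have distinct costs at $x_V$. Cut the line at $c_s(T),\dots,c_N(T)$. For any prescribed counts with no omitted scenario above $c_s(T)$, properties (S1)–(S3) show that exactly one $T$ has those counts. By (3), all mixed moments of
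$$(R_{s+1}-R_s,\ \dots,\ R_N-R_{N-1},\ 1-R_N)$$
are independent of $\mathbb P$. This proves condition 1.

From now on, assume condition 2. By Lemma 2, $(C_{s+1})$ holds. The difficulty is that $(C_r)$ counts many selections, whose decisions could be unrelated. We first isolate a single one.

Say that a list $W$ *covers* a list $Z$ *$q$ times* if, at every $x\in\mathcal X$, at least $q$ members of $W$ cost strictly more than all members of $Z$. For empty $Z$, this means $|W|\ge q$.

**Lemma 3.** *Assume $(C_r)$. Let the regular list $V$ be the disjoint union of $W$ and $Z$, where $|Z|=N-r$ and $W$ covers $Z$ $r+n$ times. Then exactly one $(r,n)$-selection of $V$ contains $Z$.*

*Proof.* Let $Z'\subseteq Z$, and suppose that $T\subseteq W\cup Z'$ is an $(r,n)$-selection of either $W\cup Z'$ or $V$. At $x_T$, at most $r+n-1$ members of $W$ cost more than $c_r(T)$. By the covering property, every member of $Z$ costs less than $c_r(T)$. Hence $T$ is an $(r,n)$-selection of both lists.

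Put $b=N-r$. By inclusion and exclusion, the number of selections containing $Z$ is
$$\sum_{Z'\subseteq Z}(-1)^{b-|Z'|}H_{r,n}(W\cup Z')=\sum_{j=0}^b(-1)^{b-j}\binom bj\binom{|W|-r-n+j}{b}.$$
Since $|W|\ge r+n$, this is the $b$th difference of the polynomial $t\mapsto\binom tb$, which equals $1$. ∎

A cover can be added without disturbing the worst scenarios at a given point.

**Lemma 4.** *Let $x_0\in\mathcal X$ and $\alpha>\underline c$, and let all members of a finite list $Z$ cost less than $\alpha$ at $x_0$. For each $q\ge1$, there is a set of positive measure of lists $Y$ that cover $Z$ $q$ times and whose members cost less than $\alpha$ at $x_0$.*

*Proof.* Choose $t>\underline c$ such that $\ell(t)$ is below $\alpha$ and above the costs of $Z$ at $x_0$. Consider the $2d$ attainable functions $\ell\big(t\pm K(x-x_0)_j\big)$, $j=1,\dots,d$. They all equal $\ell(t)$ at $x_0$. Their maximum is at least $\ell(t)$ everywhere, so it exceeds the costs of $Z$ in a neighborhood of $x_0$ that does not depend on $K$. For large $K$, it also exceeds them on the rest of $\mathcal X$. By compactness, the margin is uniformly positive. Form $Y$ by taking $q$ sufficiently close approximants of each function. ∎

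The next lemma turns counting into an invariance of the decision. Put $c_{N+1}(T)=-\infty$.

**Lemma 5** (exchange). *Let $s<r\le N$ and assume $(C_r)$. For almost every pair $(T,v')$ such that*
$$c_{r+1}(T)<f(x_T,v')<c_{r-1}(T),$$
*replacing the scenario $v$ of rank $r$ in $T$ by $v'$ leaves the decision unchanged.*

*Proof.* Let $T\cup\{v'\}$ be regular, and let $Z$ consist of the $N-r$ least costly members of $T$ at $x_T$. Put $\alpha=\min\{f(x_T,v),f(x_T,v')\}$. By nondegeneracy, Lemma 2, and regularity, $\alpha$ exceeds both $\underline c$ and the costs of $Z$ at $x_T$. Use Lemma 4, with $x_0=x_T$ and $q=r+1$, to form a regular list $V=T\cup\{v'\}\cup Y$.

By Lemma 3, there is exactly one $(r,0)$-selection $T^0$ and exactly one $(r,1)$-selection $T^1$ of $V$ containing $Z$. One of them is $T$.

Suppose that $x_{T^0}\ne x_{T^1}$. By Lemma 2 and the crossing property, we can append a scenario $w$ with
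$$c_r(T^0)<f(x_{T^0},w)<c_{r-1}(T^0),\qquad f(x_{T^1},w)<c_r(T^1).$$
Then $T^0$ and $T^1$ are distinct $(r,1)$-selections of $V\cup\{w\}$, and both contain $Z$. This contradicts Lemma 3. Hence $x_{T^0}=x_{T^1}=x_T$.

At $x_T$, the worst $r-1$ members of $V$ are those of $T$, and the next two are $v$ and $v'$ in some order. An $(r,n)$-selection with this decision, for $n\in\{0,1\}$, contains these worst $r-1$ members and the member of rank $r+n$. If it contains $Z$, all its $N$ members are accounted for. Thus $T^0$ and $T^1$ are, in some order, $T$ and $(T\setminus\{v\})\cup\{v'\}$. ∎

*Propagation to the lower ranks.* We show that $(C_r)$ implies $(C_{r+1})$ for $s<r<N$. Fix a regular $V$ and $n\ge0$. We claim that

$$H_{r,n}(V)=\sum_{n'\ge n}H_{r+1,n'}(V).\tag{4}$$

For $n=0$, the two sides count the same sublists. For $n\ge1$, take an $(r+1,n')$-selection with $n'\ge n$, and replace its scenario of rank $r$ by the $n$th worst omitted scenario. By Lemma 5 the decision does not change, so the result is an $(r,n)$-selection.

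Conversely, take an $(r,n)$-selection, and replace its scenario of rank $r$ by the worst omitted scenario. Again the decision does not change. The removed scenario is now the $n$th worst omitted one, and by nondegeneracy it costs more than $c_{r+1}$. The result is an $(r+1,n')$-selection with $n'\ge n$. The two operations are inverse to each other, which proves (4).

Subtracting (4) for $n+1$ from (4) for $n$, and using Pascal's rule, gives $(C_{r+1})$. Lemma 5 therefore applies to all $r=s+1,\dots,N$.

*Construction of the support list.* Let $V$ be regular with $M\ge N$ members. The number of $N$-sublists $T$ with no omitted scenario above $c_s(T)$ is

$$\sum_{n\ge0}H_{s+1,n}(V)=\binom{M-s}{N-s}.\tag{5}$$

Choose one such $T$, let $B$ be its $s$ worst members, and put $x_V=x_T$. Then (S1) holds, and the members of $V\setminus B$ have distinct costs at $x_V$.

Any two subsets of equal size of a finite ordered set are connected by moves that shift one chosen element without passing another. In $V\setminus B$, each such move is an exchange covered by Lemma 5. This proves (S2). The sublists containing $B$ already account for the whole count (5), which proves (S3). ∎

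### 5.3. Proof of Theorem 2

By Theorem 1, the rule is supported by its $s$ worst scenarios. Properties (S2) and (S3) give the following for regular $V$ and any $N$-sublist $T$:

$$\text{if no member of $V\setminus T$ costs more than $c_s(T)$ at $x_T$, then $x_V=x_T$.}\tag{6}$$

**Lemma 6.** *For regular $V$, no point of $\mathcal X$ improves the support list $B$ at $x_V$.*

*Proof.* Suppose that $z$ does, and choose an $N$-sublist $T\supseteq B$. We have $z\ne x_V$ and $c_s(T)>\underline c$. By the crossing property, we can append to $T$ a list $Y$ of $N-s$ scenarios $w$ with
$$f(z,w)<f(x_V,w)<c_s(T).$$
By (6) and (S1), the list $T\cup Y$ has decision $x_V$ and support list $B$. Hence $x_{B\cup Y}=x_V$ by (S2). But $z$ improves the entire sample $B\cup Y$, contrary to efficiency. ∎

Fix a regular sample $T$ and write $x_0=x_T$. Define $G$ by (2) if $s\ge d+1$, and put $G=\emptyset$ otherwise. In both cases,

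$$|G|+d+1>s.\tag{7}$$

Suppose that some $\bar z\in\mathcal X$ improves $G$ at $x_0$. This is automatic when $G$ is empty, so a contradiction will prove both assertions of the theorem. We shall append $d+1$ types of scenarios in such a way that the new support list must contain $G$ and a scenario of each type. By (7), it has no room for them.

*Choice of levels and coordinates.* The list $G$ is contained in the support list of $T$, and by Lemma 6 the inclusion is strict. Choose $\underline c<\alpha<c_s(T)<h^-<h<h^+$ so that, at $x=x_0$,

$$f(x,w)<h^-\quad(w\in T\setminus G),\qquad f(x,w)>h^+\quad(w\in G).\tag{8}$$

By continuity, we may take $\bar z$ interior to $\mathcal X$ and different from $x_0$. Put $e=\bar z-x_0$. Choose $0<\sigma\le\|e\|/5$ so small that the closed ball of radius $4\sigma$ about $\bar z$ lies in $\mathcal X$ and, for all $x\in\mathcal X$ with $\|x-x_0\|\le\sigma$, both (8) and

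$$f(y,w)<f(x,w)\qquad(w\in G,\ \|y-\bar z\|\le4\sigma)\tag{9}$$

hold.

Take a basis $e_1,\dots,e_d$ of $\mathbb R^d$ with average $e$ and $\|e_j-e\|\le\sigma$. For instance, add to $e$ the vertices of a small simplex in $e^\perp$ with barycenter zero; if $d=1$, take $e_1=e$. For a small $\varepsilon\in(0,1)$, to be fixed below, put $z=x_0+\varepsilon e\in\mathcal X$. Define affine coordinates $\theta(x)$ by
$$x=z-\frac\varepsilon d\sum_{j=1}^d\theta_j(x)\,e_j,\qquad \bar\theta=\frac1d\sum_{j=1}^d\theta_j.$$
Thus $\theta(z)=0$ and $\theta(x_0)=(1,\dots,1)$.

*The new cost functions.* Let $t>t-\kappa>\underline c$ satisfy $\ell(t)=h$ and $\ell(t-\kappa)=\alpha$. Define
$$A_0=t+\kappa\bar\theta,\qquad A_i=t+\kappa(\bar\theta-2\theta_i)\quad(i=1,\dots,d),$$
and put $g_j=\ell\circ A_j$ and $g=\max_{0\le j\le d}g_j$. Note that

$$A_0+\frac1d\sum_{i=1}^dA_i=2t.\tag{10}$$

Choose $\gamma\in(0,1]$ such that $h'':=\ell(t+2\kappa\gamma)<h^+$, and put $h':=\ell(t-\kappa\gamma/d)<h$. Let
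$$z_i=z+\frac{\varepsilon\gamma}{d}\,e_i,\qquad i=1,\dots,d.$$
Finally, let $\Lambda\ge h$ bound from above the costs of all members of $T$ on $\mathcal X$.

We fix $\varepsilon$ so small that $z,z_1,\dots,z_d$ are within $\sigma/2$ of $x_0$ and the following properties hold.

- (P1) $g_0(x_0)>h$ and $g_i(x_0)=\alpha$ for $i\ge1$.
- (P2) $g\ge h$ everywhere, $g_j(z)=h$ for all $j$, and $g(x)>\Lambda+1$ whenever $\|x-x_0\|>\sigma$.
- (P3) If $g_0(x)=g(x)$, then $\theta_i(x)\ge0$ for all $i$.
- (P4) $g_j(z_i)=h'$ for $j\ne i$, and $g_i(z_i)\le h''$.

Properties (P1) and (P4) follow by substitution.

For (P2), identity (10) shows that $\max_jA_j\ge t$, with equality only at $\theta=0$. The function $\max_jA_j-t$ is continuous and positively homogeneous in $\theta$. It is therefore at least $C\|x-z\|/\varepsilon$, with $C>0$ independent of $\varepsilon$. This gives (P2) for small $\varepsilon$.

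Since $A_0-A_i=2\kappa\theta_i$, property (P3) is immediate in case (a). In case (b), its hypothesis says that $|A_0|\ge|A_i|$ for all $i$. Since $t>0$, identity (10) then excludes $A_0<0$. Hence $A_0\ge A_i$ in this case too.

*The enlarged list.* Choose $\eta>0$ smaller than each of
$$\tfrac12,\qquad c_s(T)-\alpha,\qquad h-h^-,\qquad \tfrac12(h-h'),\qquad h^+-h''.$$
By (P3) and compactness, we may also require that

$$x\in\mathcal X,\quad g_0(x)\ge g(x)-2\eta\quad\Longrightarrow\quad\theta_j(x)\ge-\frac{\gamma}{2d}\ \text{ for all }j.\tag{11}$$

For each $j=0,\dots,d$, append to $T$ a group of $s$ scenarios *of type $j$*, whose costs differ from $g_j$ by less than $\eta$ on $\mathcal X$. Let $V$ be the resulting regular list and $B$ its support list. The $s$ scenarios of a type that attains $g(x_V)$ all cost more than $g(x_V)-\eta$. Hence (S1) gives

$$f(x_V,w)>g(x_V)-\eta\ge h-\eta\qquad(w\in B).\tag{12}$$

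*Step 1: $\|x_V-x_0\|\le\sigma$.* Otherwise, (P2) and (12) show that every member of $B$ costs more than $\Lambda+1-\eta$ at $x_V$. At $z$, every member of $V$ costs at most $\Lambda+\eta$. Thus $z$ improves $B$, contrary to Lemma 6.

By (8) and (12), it also follows that $B$ contains no member of $T\setminus G$.

*Step 2: $B$ contains a scenario of type $0$.* Let $V'$ be $V$ without the scenarios of type $0$. By (P1), the members of $V'\setminus T$ cost less than $c_s(T)$ at $x_0$. So $x_{V'}=x_0$ by (6).

Suppose that $B\subseteq V'$. Choose an $N$-sublist of $V'$ containing $B$, and apply (S1), (S2), and (6) to it. This gives $x_V=x_{V'}=x_0$. The $s$th largest cost in $V'$ at $x_0$ is $c_s(T)$, so some member of $B$ costs at most $c_s(T)$. The scenarios of type $0$ cost more than $h-\eta>c_s(T)$ there. This contradicts (S1).

*Step 3: every $z_i$ lies in $\mathcal X$ and improves $G$ at $x_V$.* Step 2 and (12) give $g_0(x_V)>g(x_V)-2\eta$, so (11) applies at $x_V$. Fix $i$, and put
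$$\zeta_j=\theta_j(x_V)+\gamma\,\mathbb 1\{j=i\},\qquad S=\sum_j\zeta_j.$$
Then $S\ge\gamma/2$ and $\sum_j|\zeta_j|\le S+\gamma\le3S$. The point
$$y=x_V+\sum_j\frac{\zeta_j}{S}\,e_j$$
therefore satisfies $\|y-x_V-e\|\le3\sigma$. With Step 1, this gives
$$\|y-\bar z\|\le4\sigma,\qquad \|y-x_V\|\ge2\sigma\ge\|z_i-x_V\|.$$
Moreover, $z_i-x_V=(\varepsilon S/d)(y-x_V)$. Hence $z_i$ lies on the segment from $x_V$ to $y\in\mathcal X$ and differs from $x_V$. Convexity and (9) prove the claim.

*Step 4: contradiction.* By (7), either $B$ misses one of the $d+1$ types, or it misses a member of $G$.

Suppose that $B$ misses type $i$. By Step 2, $i\ge1$. By (P4), every appended scenario in $B$ costs less than $h'+\eta<h-\eta$ at $z_i$. By (12), it costs more than $h-\eta$ at $x_V$. The other members of $B$ belong to $G$, so Step 3 shows that $z_i$ improves $B$.

Suppose instead that $B$ misses a member of $G$. By (8) and (S1), all members of $B$ cost more than $h^+$ at $x_V$. By (P4), every appended scenario costs less than $h''+\eta<h^+$ at $z_1$. With Step 3, it follows that $z_1$ improves $B$.

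Both cases contradict Lemma 6. ∎

### 5.4. Proof of Theorem 3

The rule is measurable, as it is the limit of the minimizers obtained by adding $\|x\|^2/n$ to the objective. It is efficient, because lowering every cost by at least $t>0$ lowers $\rho$ by at least $t$.

*Necessity.* Suppose that the rule is distribution-free from rank $s$. By Theorem 2, $j:=s-d\ge1$. Assume that $j<m$.

The function $\rho$ is Lipschitz. Suppose that its partial derivatives of index greater than $j$ vanished almost everywhere on the open convex set $\{y_1>\dots>y_N>0\}$. It would then depend only on $y_1,\dots,y_j$ there. By symmetry, continuity, and the translation property, its depth would be at most $j$. Hence this set contains a point $y$ at which $\rho$ is differentiable and $\partial_k\rho(y)>0$ for some $k>j$.

Put $b_i=1$ for $i\ne k$, and choose $b_k$ so that $\nabla\rho(y)^\top b=-1$. Let $t_i>0$ solve $\ell(t_i)=y_i$, and let $x_1$ denote the first coordinate of $x$. For $\tau>0$, consider the samples in which $f(\cdot,\delta^{(i)})$ is uniformly within $\tau^2$ of
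$$\ell\big(t_i+\tau b_ix_1/\ell'(t_i)\big),\qquad i=1,\dots,N.$$
They have positive measure. Uniformly over these samples and over $\mathcal X$, as $\tau\to0$,
$$f(x,\delta^{(i)})=y_i+\tau b_ix_1+O(\tau^2),$$
and the objective equals $\rho(y)-\tau x_1+o(\tau)$.

For small $\tau$, the first coordinate of $x^*$ therefore exceeds the midpoint of its range on $\mathcal X$, and the list $G$ in (2) consists of the first $j$ scenarios. A point of $\mathcal X$ with smallest first coordinate improves $G$. This contradicts Theorem 2.

*Sufficiency.* Let $s\ge m+d$. Define $\rho_m(y_1,\dots,y_m)=\rho(y_1,\dots,y_m,t,\dots,t)$, where $t\le\min_iy_i$ is arbitrary. This function is symmetric, convex, and nondecreasing. For a list $V$ with at least $m$ members, let $J_V(x)$ be $\rho_m$ evaluated at the $m$ largest costs of $V$ at $x$. Equivalently, $J_V$ is the maximum of $\rho_m$ over all $m$-sublists. It is convex in $x$ and does not decrease when scenarios are added. Let $x_V$ be its least-norm minimizer. For $|V|=N$, this is the given rule.

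Now let $|V|\ge N$, and let $G_V$ consist of the members whose cost at $x_V$ is at least the $m$th largest. At most $m-1$ of them are strictly above that level. By Assumption 3, almost surely at most $d+1$ are at that level. Hence $|G_V|\le m+d\le s$.

If $G_V\subseteq V'\subseteq V$, then $J_{V'}=J_V$ near $x_V$. Local optimality is global, both for $J_{V'}$ and for the norm on its set of minimizers. Thus $x_{V'}=x_V$. In particular, $x_{G_V}=x_V$.

Applying Assumption 1 to each of the finitely many candidates for $G_V$ shows that, almost surely, the members outside $G_V$ have distinct costs at $x_V$. The $s$ worst members of $V$ therefore form a list $B\supseteq G_V$ that satisfies (S1) and (S2).

For (S3), suppose that no member of $V\setminus T$ costs more than $c_s(T)$ at $x_T$. Then $J_V(x_T)=J_T(x_T)$, while $J_V\ge J_T$ everywhere. So $x_T$ minimizes $J_V$, and every minimizer of $J_V$ minimizes $J_T$. It follows that $x_V=x_T$. Omitted scenarios almost surely produce no ties, so $B\subseteq T$. Theorem 1 completes the proof. ∎

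## 6. Summary and conclusions

We have characterized the deterministic, permutation-invariant rules whose risks are exactly distribution-free from a rank $s<N$ on, for rich convex cost families without concentrated mass on a compact decision set. They are the rules supported by their $s$ worst scenarios. If such a rule is efficient, it is optimal for a weighting of the scenarios down to rank $s-d$, ties included. The ordered Dirichlet law of [7] thus starts at the earliest possible rank, and min-max is the only efficient way to obtain it there.

We have not determined whether the law of the single risk $R_{d+1}$ suffices to force min-max. We also leave open whether randomized rules, such as those used in conformal prediction [12] to split the sample, can enlarge the class.
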